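# A derivative-free projection method that adapts to asymmetry and Hölder continuity for convex constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $F$ be continuous and monotone on $\mathbb R^n$, with a zero in a closed convex set $\Omega$. We give a low-storage projection method that uses only values of $F$, needs no problem constants, and converges to such a zero. Its cost depends on the asymmetry $K$ of $F$, which for smooth maps is the largest norm of the skew part of the Jacobian. Suppose that $F$ is $L$-Lipschitz, the initial step is at least $1/L$, and a solution lies within distance $R$ of the starting point. Then the method finds $x\in\Omega$ with $\|F(x)\|\le\varepsilon$ in $O(1+LR/\varepsilon+\sqrt{K/L}\,(LR/\varepsilon)^2)$ evaluations, plus a logarithmic cost for reducing the initial step. For $\nu$-Hölder maps with $\nu<1$ and finite $K$, it lowers the exponent in the standard bound $O(\varepsilon^{-2/\nu})$. Apart from the cost of the initial step, the bound is optimal among deterministic methods in high dimension for Lipschitz maps with any $K$, and for Hölder maps with $K=0$.

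**KEYWORDS:** projection technique, global convergence, evaluation complexity, lower bounds

**MSC2020:** 90C30 65K05 47H05

## INTRODUCTION

This paper concerns the problem

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:

$$\langle F(x)-F(y),x-y\rangle\ge0,\quad\forall x,y\in\mathbb R^n.$$

We assume throughout that the solution set $S$ is nonempty. An *$\varepsilon$-solution* is a point $x\in\Omega$ with $\|F(x)\|\le\varepsilon$. As usual for projection methods, $F$ may be evaluated outside $\Omega$.

Yuan [1] combined the hyperplane projection technique of Solodov and Svaiter [2] with a spectral version of the CG_DESCENT direction [3]. The main theorem of [1] gives $\liminf\|F(x_k)\|=0$ for $L$-Lipschitz maps. Its proof assumes $L<4-r$, where $r\in(0,1)$ is a parameter, and no rate is stated. Related methods are now known to converge without Lipschitz continuity; see, for example, Hamiss et al [4]. We therefore concentrate on the number of evaluations of $F$.

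Suppose that $F$ is $\nu$-Hölder with constant $H$, and put $\tau=(\varepsilon/H)^{1/\nu}$ and $R=\operatorname{dist}(x_0,S)$. The hyperplane argument gives an $\varepsilon$-solution in $O((R/\tau)^2)=O(\varepsilon^{-2/\nu})$ evaluations; see [5] for recent parameter-free bounds of this order. This is the best dimension-free bound for the general problem (1) that we know of in the literature.

Anchored methods [6, 7] need only $O(LR/\varepsilon)$ evaluations for Lipschitz maps when $\Omega=\mathbb R^n$. With constraints, however, they control the residual of a variational inequality, which does not bound $\|F\|$. For example, if $F(x_1,x_2)=(x_2,-x_1)$ and $\Omega$ is the first coordinate axis, then every feasible point solves the variational inequality, but only the origin solves (1).

Faster methods exist when more structure is available. Nesterov's universal method [8] applies to gradients of convex functions. The methods in [9, 10] apply to the sum of a gradient and a monotone map, and evaluate the two parts separately. Azizian et al [11] obtain acceleration from the shape of the Jacobian's spectrum, for affine maps and locally near a solution.

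Here we use only values of $F$. Let $I_F(x,y)=\int_0^1\langle F(x+t(y-x)),y-x\rangle\,dt$. The *asymmetry* of $F$ is the least $K\in[0,\infty]$ such that

$$|I_F(x,y)+I_F(y,z)+I_F(z,x)|\le K\|x-y\|\,\|y-z\|,\quad\forall x,y,z. \tag{2}$$

For $C^1$ maps, Stokes' theorem gives $K=\frac12\sup_x\|F'(x)-F'(x)^{\mathrm T}\|$. By mollification, $K\le L$ for every $L$-Lipschitz map. Adding the gradient of a $C^1$ function does not change $K$, so $K$ can be finite for non-Lipschitz maps. The first two test problems of [1] have $K=0$ and $K\le3e/(n+1)$, respectively. Put

$$b=\frac{1+\nu}{1+3\nu}\in[\tfrac12,1),\qquad \kappa=\min\{1,K\tau/\varepsilon\}. \tag{3}$$

We construct a method whose whole sequence of iterates converges for every continuous monotone $F$ (Theorem 1). Our main result, Theorem 2, treats the Hölder case. If the initial step is at least $\tau/\varepsilon$, then, apart from a logarithmic cost for reducing that step, the method needs

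$$O\big(1+(R/\tau)^{2b}+\kappa^{1-b}(R/\tau)^2\big)$$

evaluations. It is not given $\nu$, $H$, $K$, $R$ or $\varepsilon$. For $R\ge\tau$ this bound is never of larger order than $(R/\tau)^2$, and it is of smaller order when $\kappa$ and $\tau/R$ are small. For $K=0$ it agrees with the bound that follows from [8] when a potential is available.

Theorem 3 gives a matching lower bound for deterministic methods in high dimension, with $\Omega$ a half-space, in two cases: $\nu=1$ with any $K$, and any $\nu$ with $\kappa\le(\tau/R)^2$. We do not prove optimality in the remaining cases.

Several ingredients are borrowed. The inner iteration is Nesterov's accelerated scheme in the form of Auslender and Teboulle [12], with a tolerance as in [8]. It is restarted by Allen-Zhu's recursive regularization [13], and its output is used in a hybrid proximal extragradient step [14]. We show that (2) can replace the existence of a potential in the inner analysis, that enlarging $\Omega$ turns the resulting steps into progress on $\|F\|$, and that all scales can be found adaptively.

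The next section states the algorithm. The third section proves convergence and the complexity bound, and the last section proves the lower bounds.

## ALGORITHM

For a nonempty closed convex set $C$, let $P_C$ be the projection onto $C$ and $N_C$ the normal cone. We use the sets $C=\{x:\operatorname{dist}(x,\Omega)\le h\}$. For $x\notin C$,

$$P_C(x)=P_\Omega(x)+h\,\frac{x-P_\Omega(x)}{\|x-P_\Omega(x)\|},$$

so a projection onto $C$ costs one projection onto $\Omega$.

The first algorithm is a subroutine that approximates a proximal step for $F+N_C$. Its inputs are $C$, a point $u\in C$, numbers $\lambda,\rho>0$, and an integer $J\ge1$. For $1\le l\le J+1$, define

$$\mu_l=\frac{2^{l-1}}{\lambda},\quad m_l=\Big\lceil\frac{J^2}{l^2}\Big\rceil,\quad M_l=\mu_lm_l^2,\quad t_l=160m_l,\quad \rho_l=\frac{\rho}{10\,l^2\,2^l},\quad s_l=\frac{\rho_l}{t_l^{3/2}}.$$

Once the centre $c_l$ has been computed, we write $G_l(z)=F(z)+\mu_l(z-c_l)$.

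**Algorithm 1**

Step 1: Set $c_1=p_1=u$ and $l:=1$.

Step 2: Set $q_0=\zeta_0=p_l$ and $A_0=0$. For $i=1,\dots,t_l$, put $a_i=i/(16M_l)$, $A_i=A_{i-1}+a_i$, and

$$y_i=\frac{A_{i-1}q_{i-1}+a_i\zeta_{i-1}}{A_i},\quad \zeta_i=P_C[\zeta_{i-1}-a_iG_l(y_i)],\quad q_i=\frac{A_{i-1}q_{i-1}+a_i\zeta_i}{A_i}.$$

Abort unless, for each $i$,

$$\|F(q_i)-F(y_i)\|\le M_l(\|q_i-y_i\|+s_l). \tag{4}$$

Step 3: Set $p_{l+1}=q_{t_l}$, $c_{l+1}=(c_l+p_{l+1})/2$ and $l:=l+1$. If $l\le J$, go to Step 2.

Step 4: With $l=J+1$, set $w=P_C[c_l-F(p_l)/\mu_l]$ and $\eta=\mu_l(c_l-w)-F(p_l)$. Abort unless

$$\|F(w)-F(p_l)\|\le\tfrac12\mu_l(\|w-p_l\|+\rho_l). \tag{5}$$

Return $w$ and $v=F(w)+\eta$.

A call uses $O(J^2)$ evaluations and projections. By the definition of $w$, we have $\eta\in N_C(w)$. We measure the quality of a returned pair by the test

$$\|e\|\le\tfrac12(\|w-u\|+\rho),\quad\text{where } e=\lambda v+w-u. \tag{6}$$

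In the main algorithm, $F_k$ stands for $F(x_k)$. The instruction "halve until" makes no change if the condition already holds.

**Algorithm 2**

Step 1: Choose $x_0\in\Omega$ and $\bar\alpha>0$. Set $\alpha:=\bar\alpha$, $\beta:=\bar\alpha$, $\delta:=\|F_0\|$ and $k:=0$.

Step 2: If $F_k=0$, stop. Halve $\delta$ until $\delta<\|F_k\|$. Choose $d_k$ with

$$\|d_k\|=\|F_k\|,\qquad\langle F_k,d_k\rangle\le-\tfrac12\|F_k\|^2. \tag{7}$$

Step 3: Halve $\alpha$ until $z_k=x_k+\alpha d_k$ satisfies

$$\|F(z_k)-F_k\|\le\tfrac14\|F_k\|. \tag{8}$$

Set $\alpha_k=\alpha$, $\beta:=\min\{\beta,\alpha\}$, and

$$u_k=P_\Omega\Big[x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k)\Big].$$

Step 4: If $k=0$, or if $(\beta,\delta)$ has changed since this step was last executed, set $j:=0$ and $J:=1$. Call Algorithm 1 with the current $J$ and

$$C=\{x:\operatorname{dist}(x,\Omega)\le\beta\delta\},\quad u=u_k,\quad\lambda=2^j\beta,\quad\rho=\delta\sqrt{\lambda\beta}/16.$$

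Step 5: Carry out the first case that applies.

- (a) If the call aborted, double $J$.
- (b) If $\|F(w)\|\le\delta/2$, evaluate $F(P_\Omega(w))$. Halve $\delta$ if its norm is at most $\delta$, and halve $\beta$ otherwise.
- (c) If (6) holds, set $x_{k+1}=P_\Omega[u_k-\lambda v]$, $j:=j+1$ and $J:=1$.
- (d) Otherwise set $j:=\max\{j-1,0\}$ and $J:=1$.

Step 6: In cases (a), (b) and (d), set $x_{k+1}=u_k$. In all cases increase $k$ by one and return to Step 2.

**Remark 1** The line search (8) terminates by continuity, and it ensures $F(z_k)\ne0$. Only a fixed number of vectors is stored. For $d_k$ one may take the spectral CG_DESCENT direction of [1], rescaled to length $\|F_k\|$, whenever it satisfies (7), and $-F_k$ otherwise. Steps 2 and 3 then form a safeguarded version of the iteration in [1]. The improved complexity comes from Steps 4 and 5.

## GLOBAL CONVERGENCE

We first show that both projection steps move towards every solution.

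**Lemma 1** *For every $\bar x\in S$,*

$$\|u_k-\bar x\|^2\le\|x_k-\bar x\|^2-\alpha_k^2\|F_k\|^2/25. \tag{9}$$

*In case (c) of Step 5, moreover,*

$$\|x_{k+1}-\bar x\|^2\le\|u_k-\bar x\|^2-\lambda\beta\delta^2/256. \tag{10}$$

*Proof:* By (7) and (8), $\langle F(z_k),x_k-z_k\rangle\ge\alpha_k\|F_k\|^2/4$ and $\|F(z_k)\|\le5\|F_k\|/4$. Monotonicity gives $\langle F(z_k),z_k-\bar x\rangle\ge0$. Since $P_\Omega$ is nonexpansive,

$$\|u_k-\bar x\|^2\le\|x_k-\bar x\|^2-\frac{\langle F(z_k),x_k-z_k\rangle^2}{\|F(z_k)\|^2},$$

and (9) follows.

The set $C$ contains the ball of radius $\beta\delta$ about $\bar x$. As $\eta\in N_C(w)$, this gives $\langle\eta,w-\bar x\rangle\ge\beta\delta\|\eta\|$. Also $\langle F(w),w-\bar x\rangle\ge0$. Put $s=\|w-u_k\|$. By (6),

$$\begin{aligned}\|u_k-\bar x\|^2-\|u_k-\lambda v-\bar x\|^2&=s^2-\|e\|^2+2\lambda\langle v,w-\bar x\rangle\\&\ge\tfrac12(s^2-\rho^2)+2\lambda\beta\delta\|\eta\|.\end{aligned} \tag{11}$$

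In case (c) we have $\|v\|+\|\eta\|\ge\|F(w)\|>\delta/2$. If $\|\eta\|\ge\delta/4$, then the last term in (11) is at least $128\rho^2$. Otherwise $\|v\|\ge\delta/4$. Since $\lambda\ge\beta$, we then have

$$4\rho\le\lambda\delta/4\le\lambda\|v\|\le s+\|e\|\le(3s+\rho)/2,$$

so $s\ge2\rho$. In both cases the right side of (11) is at least $\rho^2=\lambda\beta\delta^2/256$. Projecting onto $\Omega$ gives (10). □

The next theorem follows by the usual argument for hyperplane projection methods.

**Theorem 1** *Let $F$ be continuous and monotone, and let $S\ne\emptyset$. Then Algorithm 2 either stops at a solution or generates a sequence $\{x_k\}$ that converges to a solution.*

*Proof:* Suppose that the algorithm does not stop. By Lemma 1, $\|x_k-\bar x\|$ is nonincreasing for each $\bar x\in S$, and $\sum_k\alpha_k^2\|F_k\|^2<\infty$. Hence the directions $d_k$ are bounded, and all iterates and trial points of Step 3 lie in a compact set, on which $F$ is uniformly continuous.

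If $\inf_k\|F_k\|>0$, then (8) holds for all $\alpha$ below a positive threshold independent of $k$. Thus $\inf_k\alpha_k>0$, which contradicts summability. Therefore $\liminf\|F_k\|=0$, and some cluster point of $\{x_k\}$ belongs to $S$. The distance to that point is nonincreasing, so it tends to zero. □

We now analyse Algorithm 1. The map $G_l$ is continuous and $\mu_l$-strongly monotone, so $G_l+N_C$ has a unique zero $p_l^*$. Put $r_l=\|p_l-p_l^*\|$.

**Lemma 2** *Suppose that $K\lambda\le160^{-2}$ and that stage $l\le J$ of Algorithm 1 is completed. Then*

$$\|p_{l+1}-p_l^*\|\le(r_l+\rho_l)/20.$$

*Proof:* We omit the index $l$ from $G,\mu,M,t,s,p^*$. Define $f(x)=I_G(p^*,x)$, the radial potential familiar from the Poincaré lemma. Strong monotonicity and $-G(p^*)\in N_C(p^*)$ give

$$f(x)\ge\tfrac12\mu\|x-p^*\|^2,\quad\forall x\in C. \tag{12}$$

Since $G-F$ is a gradient, (2) gives

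$$|f(x)-f(y)-I_G(y,x)|\le K\|x-y\|\,\|y-p^*\|.$$

By monotonicity, $\langle G(y),x-y\rangle\le I_G(y,x)\le\langle G(x),x-y\rangle$.

Let $D=\max_{0\le i\le t}\|\zeta_i-p^*\|$. All $q_i$ and $y_i$ are convex combinations of $\zeta_0,\dots,\zeta_t$, so they lie in $C$ and within distance $D$ of $p^*$. The preceding inequalities, (4) and $\mu\le M$ yield

$$\begin{aligned}f(q_i)&\le f(y_i)+\langle G(y_i),q_i-y_i\rangle+2M\|q_i-y_i\|^2+(Ms+KD)\|q_i-y_i\|,\\ f(y_i)&\le f(q_{i-1})+\langle G(y_i),y_i-q_{i-1}\rangle+KD\|y_i-q_{i-1}\|,\\ f(y_i)&\le\langle G(y_i),y_i-p^*\rangle.\end{aligned}$$

Multiply these by $A_i$, $A_{i-1}$ and $a_i$, respectively, and add. With $\Delta_i=\|\zeta_i-\zeta_{i-1}\|$, we have

$$A_i\|q_i-y_i\|=a_i\Delta_i\le2a_iD,\qquad A_{i-1}\|y_i-q_{i-1}\|=a_i\|\zeta_{i-1}-y_i\|\le2a_iD.$$

Also $A_i=i(i+1)/(32M)$, so $2Ma_i^2/A_i\le\frac14$. We obtain

$$A_if(q_i)-A_{i-1}f(q_{i-1})\le a_i\langle G(y_i),\zeta_i-p^*\rangle+\tfrac14\Delta_i^2+\tfrac{si}{16}\Delta_i+4Ka_iD^2.$$

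The projection defining $\zeta_i$ satisfies

$$2a_i\langle G(y_i),\zeta_i-p^*\rangle\le\|\zeta_{i-1}-p^*\|^2-\|\zeta_i-p^*\|^2-\Delta_i^2.$$

Furthermore, $\frac{si}{16}\Delta_i\le\frac14\Delta_i^2+\frac{s^2i^2}{256}$ and $\sum_{i\le t}s^2i^2\le\rho_l^2$. The hypothesis gives $4KA_t\le Kt^2/(4M)=160^2K/(4\mu)\le\frac14$. Summing, we find for $0\le i\le t$ that

$$A_if(q_i)+\tfrac12\|\zeta_i-p^*\|^2\le\tfrac12(r_l+\rho_l)^2+\tfrac14D^2.$$

Since $f(q_i)\ge0$, maximizing over $i$ gives $D^2\le2(r_l+\rho_l)^2$. Hence $A_tf(q_t)\le(r_l+\rho_l)^2$. The claim follows from (12) and $\mu A_t\ge160^2/32=800$. □

**Lemma 3** *If $K\lambda\le160^{-2}$ and Algorithm 1 does not abort, then its output satisfies (6).*

*Proof:* We have $G_{l+1}(z)=G_l(z)+\mu_l(z-p_{l+1})$. Monotonicity of $G_l+N_C$ therefore gives $\langle p_{l+1}-p_{l+1}^*,p_{l+1}^*-p_l^*\rangle\ge0$, and so $r_{l+1}\le\|p_{l+1}-p_l^*\|$. By Lemma 2, for $l\le J$,

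$$r_{l+1}\le(r_l+\rho_l)/20,\qquad\|p_{l+1}-p_l\|\le2(r_l+\rho_l). \tag{13}$$

Let $W=\sum_{l=2}^{J+1}2^{l-1}(r_l+\rho_l)$. Since $\sum_l2^{l-1}\rho_l\le\rho/10$, the first inequality in (13) gives $W\le(r_1+W+\rho)/10$. Thus $9W\le r_1+\rho$.

Now take $l=J+1$. Then $G_l(w)+\eta=F(w)-F(p_l)$. Strong monotonicity and (5) give $\|w-p_l^*\|\le\frac12(\|w-p_l\|+\rho_l)$. Hence

$$\|w-p_l\|\le2r_l+\rho_l,\qquad\|G_l(w)+\eta\|\le\mu_l(r_l+\rho_l).$$

In particular, with $p_{J+2}=w$, the second inequality in (13) also holds for $l=J+1$. Next,

$$\frac e\lambda=G_1(w)+\eta=G_{J+1}(w)+\eta-\sum_{l=1}^J\mu_l(w-p_{l+1}).$$

Write $w-p_{l+1}=\sum_{i=l+1}^{J+1}(p_{i+1}-p_i)$ and use $\sum_{l<i}\mu_l\le\mu_i$. This gives

$$\|e\|\le W+\sum_{i=2}^{J+1}2^{i-1}\|p_{i+1}-p_i\|\le3W\le(r_1+\rho)/3.$$

Finally, strong monotonicity of $G_1+N_C$ gives $\|w-p_1^*\|\le\|e\|$, so $r_1\le\|w-u\|+\|e\|$. Substituting this proves (6). □

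The complexity bound uses the following assumption.

**Assumption H** The numbers $\varepsilon,\tau>0$ and $\nu\in(0,1]$ satisfy

$$\|F(x)-F(y)\|\le\varepsilon\,(\|x-y\|/\tau)^\nu\quad\text{whenever }\|x-y\|\le\tau.$$

A $\nu$-Hölder map with constant $H$ satisfies this with $\tau=(\varepsilon/H)^{1/\nu}$, and with any smaller $\tau$. Only short distances matter, so sums of Hölder and Lipschitz maps are also covered.

The algorithms are invariant under the change of units $x\mapsto x/\tau$, $F\mapsto F/\varepsilon$. This change replaces $R$, $K$, $\bar\alpha$ by $R/\tau$, $K\tau/\varepsilon$, $\bar\alpha\varepsilon/\tau$. We may therefore take $\varepsilon=\tau=1$ in the proofs. Subdividing a segment then shows that

$$\|F(x)-F(y)\|\le\|x-y\|^\nu+\|x-y\|,\quad\forall x,y. \tag{14}$$

From now on, implied constants depend only on $\nu$, and $\gamma=\frac12\,8^{-1/\nu}$.

**Lemma 4** *There is a constant $B_\nu$ with the following property. If (14) holds, $\lambda\ge\gamma$, $\rho\ge\sqrt{\gamma\lambda}/32$ and $J^2\ge B_\nu\lambda^b$, then Algorithm 1 does not abort.*

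*Proof:* For $d\ge0$ and $s>0$ we have $d^\nu+d\le(s^{\nu-1}+1)(d+s)$. Also $M_{J+1}=\mu_{J+1}$ and $s_{J+1}\le\rho_{J+1}$. Thus (4) and (5) hold provided that

$$s_l^{\nu-1}+1\le M_l/2,\qquad1\le l\le J+1. \tag{15}$$

Put $X=\lambda^b/J^2$. Using $m_l\ge J^2/l^2$ and $\lambda\rho^{\nu-1}=O(\lambda^{(1+\nu)/2})$, we obtain

$$\frac{s_l^{\nu-1}}{M_l}=O\big(\lambda\rho^{\nu-1}\,l^{2-2\nu}\,2^{-\nu l}\,m_l^{-(1+3\nu)/2}\big)=O\big(l^{3+\nu}2^{-\nu l}X^{(1+3\nu)/2}\big).$$

Since $2b\ge1$ and $\lambda\ge\gamma$, we also have $1/M_l\le2\lambda l^42^{-l}/J^4=O(l^42^{-l}X^2)$. The factors depending on $l$ are bounded. Hence (15) holds when $X$ is below a constant depending only on $\nu$. □

**Theorem 2** *Let $F$ be monotone with asymmetry at most $K\in[0,\infty]$, and let $S\ne\emptyset$. Suppose that Assumption H holds with $\tau\le\bar\alpha\varepsilon$. Let $R=\operatorname{dist}(x_0,S)$, and define $b,\kappa$ by (3). Then Algorithm 2 finds an $\varepsilon$-solution, either as an iterate $x_k$ or as a point $P_\Omega(w)$ in Step 5(b), within*

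$$O\Big(1+\log\frac{\bar\alpha\varepsilon}{\tau}+\Big(\frac R\tau\Big)^{2b}+\kappa^{1-b}\Big(\frac R\tau\Big)^2\Big) \tag{16}$$

*evaluations of $F$ and projections onto $\Omega$.*

*Proof:* Take $\varepsilon=\tau=1$, so that $\bar\alpha\ge1$, and let $\bar x$ be a solution nearest to $x_0$. Consider any finite initial sequence of iterations such that no $\varepsilon$-solution has been found before its last call of Algorithm 1. It suffices to bound the number of evaluations in this sequence by (16), since the number of projections is at most proportional to it.

*Bounds on the parameters.* In these iterations $\|F_k\|>1$. The number $\delta$ is halved only when it is at least the residual of a feasible point, so $\delta>\frac12$ at every call. By (14), the test (8) holds if $\alpha^\nu\le\frac18$. If $\beta^\nu\le\frac18$, then

$$\|F(P_\Omega(w))-F(w)\|\le(\beta\delta)^\nu+\beta\delta\le3\delta/8,$$

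so case (b) does not halve $\beta$. Consequently $\alpha\ge\beta\ge\gamma$ at every call. The rejected trials in Step 3 therefore cost $O(1+\log\bar\alpha)$ in total, and we disregard them from now on. Every call also satisfies the hypotheses of Lemma 4 on $\lambda$ and $\rho$.

*Phases and rounds.* A *phase* is a maximal block of iterations that use the same $(\beta,\delta)$ in Step 4. Fix a phase and put $g=\beta\delta^2$ and $\Lambda=256R^2/g$. Divide the phase into *rounds* by cutting after each iteration whose call does not abort. During a round, the calls use the same $j,\lambda,\rho$, while $J$ takes the values $1,2,4,\dots$. By Lemma 4, the round costs $O(\lambda^b)$ evaluations. We call $j$ its *level*. The first round has level $0$, and case (b) ends the phase.

Call a round *productive* if it has level $0$ or ends in case (c). Such a round decreases $\|x_k-\bar x\|^2$ by at least $\lambda g/256$. In case (c) this is (10). At level $0$ it follows from (9), because $\alpha_k^2\|F_k\|^2\ge\beta^2\delta^2=\lambda g$. Hence

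$$\sum_{\text{productive rounds}}\lambda\le\Lambda. \tag{17}$$

An unproductive round has level $j\ge1$. It is either the last round of the phase or is followed by a round of level $j-1$. Assign to it the most recent earlier round of level $j-1$, which must have ended in case (c). This assignment is injective, because a round of level $j-1$ occurs between any two unproductive rounds of level $j$. The phase therefore costs $O(\sum\lambda^b)$, with the sum taken over productive rounds only.

*Cost of a phase.* Consider first a level $j$ with $2K\lambda\le160^{-2}$. By Lemma 3, case (d) cannot occur at level $j$ or at level $j+1$. Thus level $j$ is visited at most once. The productive rounds at such levels have distinct values $\lambda=2^j\beta\le\Lambda$, so they contribute $O(\Lambda^b)$.

At every other level, $1/\lambda\le\min\{1/\gamma,\,2\cdot160^2K\}=O(\kappa)$, and so $\lambda^b=O(\kappa^{1-b}\lambda)$. By (17), these rounds contribute $O(\kappa^{1-b}\Lambda)$.

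*Summation over phases.* The number $g$ decreases by a factor of at least two from each phase to the next, and $g\ge\gamma/4$ throughout. Thus $\sum\Lambda^b=O(R^{2b})$ and $\sum\Lambda=O(R^2)$. This proves (16). □

**Remark 2** If $F$ is $L$-Lipschitz and $\bar\alpha\ge1/L$, then (16) gives

$$O\Big(1+\log(\bar\alpha L)+\frac{LR}\varepsilon+\sqrt{\frac KL}\,\frac{L^2R^2}{\varepsilon^2}\Big).$$

Any finite quotient $\bar\alpha=\|x-y\|/\|F(x)-F(y)\|$ meets the condition on $\bar\alpha$.

For a fixed $\nu$-Hölder map with $\nu<1$ and $K<\infty$, the condition $\tau\le\bar\alpha\varepsilon$ holds for all small $\varepsilon$. The bound is then

$$O\big(\varepsilon^{-\frac2\nu+\frac{2(1-\nu)}{1+3\nu}}\big).$$

For example, at $\nu=\frac12$ the standard order $\varepsilon^{-4}$ becomes $\varepsilon^{-18/5}$. If $K=0$, (16) gives $\varepsilon^{-12/5}$. These are worst-case orders. We have not optimized the constants or tested the method numerically.

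## LOWER BOUNDS

We consider deterministic methods that know $\Omega$ and all problem constants, and may evaluate $F$ anywhere. The output counts as an evaluation point. We use the resisting-oracle technique of Nemirovski and Yudin [15], together with one extra constrained variable. This variable keeps the residual large away from the solution without revealing where the solution is.

Let $R\ge3$ and $\mu=288/R^2$. Let $V_t$ be the span of the first $t$ coordinate vectors $e_1,\dots,e_t$ of $\mathbb R^d$, with $V_0=\{0\}$.

**Lemma 5** *Let $E:\mathbb R^d\to\mathbb R^d$ be monotone and $\nu$-Hölder with constant $O(1)$, and suppose that $E(V_t)\subseteq V_{t+1}$ for $0\le t<d$. Suppose that, for some $\bar u$ and $N<d$,*

$$E(\bar u)+\mu\bar u=0,\qquad\|\bar u\|\le2R,\qquad\operatorname{dist}(\bar u,V_N)\ge R/3. \tag{18}$$

*Let $\Omega=\{(u,s)\in\mathbb R^{d+N}\times\mathbb R:s\le0\}$. For every deterministic method there is a monotone map $F$, with Hölder constant $O(1)$ and asymmetry at most that of $E$, such that (1) has a solution of norm at most $2R$ and none of the first $N$ evaluation points is a $1$-solution.*

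*Proof:* Let $U$ be a $(d+N)\times d$ matrix with orthonormal columns, to be chosen below. Let $r=R/3$, and let $P$ be the projection onto the ball of radius $3R$ about the origin. Let $\Theta$ be a convex function with $\Theta'(t)=\max\{-2,\min\{t,2\}\}$. Define

$$\varphi(u)=2-2\big(1-\|u-U\bar u\|^2/r^2\big)_+^2,\qquad\Psi(u,s)=\Theta(\varphi(u)-s),$$

$$F(u,s)=\big(UE(U^{\mathrm T}u)+\mu P(u),\,0\big)+\nabla\Psi(u,s).$$

The function $\varphi$ has a Lipschitz gradient, with $\|\nabla\varphi\|\le4/r$ and $\|\nabla^2\varphi\|\le16/r^2$ almost everywhere. Hence the map $(\mu P(u),0)+\nabla\Psi(u,s)$ is bounded and Lipschitz with absolute constants, and so has Hölder constant $O(1)$. It is a gradient, so it adds no asymmetry.

This map is also monotone. Almost everywhere, $\nabla^2\Psi$ is the sum of a positive semidefinite matrix and the block $\Theta'\nabla^2\varphi$ in the variable $u$. That block has norm at most $32/r^2=\mu$ and vanishes outside the ball $\|u-U\bar u\|\le r$. On this ball the Jacobian of $\mu P$ is $\mu I$, and elsewhere it is positive semidefinite. Thus $F$ is monotone. By (18), $F(U\bar u,0)=0$.

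If $\|u-U\bar u\|\ge r$, then

$$F(u,s)=\big(UE(U^{\mathrm T}u)+\mu P(u),\,-\Theta'(2-s)\big). \tag{19}$$

For $s\le0$ the last coordinate is $-2$, so such a point is not a $1$-solution.

When the method presents its $t$th point $(u^t,s^t)$, choose the $t$th column of $U$ orthogonal to the earlier columns and to $u^1,\dots,u^t$. After $N$ points, choose the remaining columns orthogonal to all the $u^t$. The dimension $d+N$ allows these choices. Then $U^{\mathrm T}u^t\in V_{t-1}$, so

$$\|u^t-U\bar u\|\ge\|U^{\mathrm T}u^t-\bar u\|\ge r,$$

and (19) applies. Since $E(U^{\mathrm T}u^t)\in V_t$, the answer depends only on the first $t$ columns. All answers are therefore consistent with the final map $F$. □

We apply the lemma to two maps. The first is a smoothed maximum of the kind used by Guzmán and Nemirovski [16]. The second adds a weak long-range drift to the classical tridiagonal example.

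**Example 1** Let $N=\lceil R^{2b}\rceil$, $d=2N$, $\sigma=\mu R\sqrt d$ and $M=\mu(d(d+1)/2-1)$. Define

$$Y=\Big\{y\ge0:\sum_iy_i=\sigma\Big\},\qquad E(u)=-P_Y\big[-Mu-\sigma(1,2,\dots,d)^{\mathrm T}\big].$$

A projection onto a convex set is the gradient of a convex function, so $E$ is monotone with asymmetry zero. It is $M$-Lipschitz and bounded by $\sigma$. Its Hölder constant is therefore at most

$$M^\nu(2\sigma)^{1-\nu}=O\big(R^{-1-\nu}d^{(1+3\nu)/2}\big)=O(1).$$

The projection has the form $P_Y(a)_i=(a_i-\vartheta)_+$ for a scalar $\vartheta$, and each of its coordinates is at most $\sigma$. For $u\in V_t$, the argument has coordinates $a_i=-\sigma i$ for $i>t$. Hence the coordinates of the projection beyond $t+1$ vanish, and $E(V_t)\subseteq V_{t+1}$.

Let $y_i=2\sigma(d+1-i)/(d(d+1))$ and $\bar u=y/\mu$. Then $y\in Y$, and $-M\bar u_i-\sigma i-y_i=-\sigma(d+1)$ does not depend on $i$. Thus $E(\bar u)=-y=-\mu\bar u$. Summing squares gives

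$$\|\bar u\|^2=\frac{2(2d+1)}{3(d+1)}R^2\le\frac43R^2,\qquad\operatorname{dist}(\bar u,V_N)^2=\frac{N+1}{3(2N+1)}R^2\ge\frac{R^2}6.$$

So (18) holds with $N\ge R^{2b}$.

**Example 2** Let $\nu=1$, $0<\kappa\le1$ and $m=\lceil\kappa^{-1/2}\rceil$, and suppose that $\mu m^2\le\frac12$. Let $Z$ be the shift given by $Ze_i=e_{i+1}$ for $i<d$ and $Ze_d=0$. Define

$$T=2I-Z-Z^{\mathrm T}-m^{-2}\big(I-(Z^{\mathrm T})^m\big).$$

Extend $u\in\mathbb R^d$ by zeros to all integer indices. By the triangle inequality in $\ell^2$,

$$\langle Tu,u\rangle=\sum_i(u_i-u_{i+1})^2-\frac1{2m^2}\sum_i(u_i-u_{i+m})^2\ge0.$$

Also $\|T\|\le6$, $\frac12\|T-T^{\mathrm T}\|\le m^{-2}\le\kappa$, and $TV_t\subseteq V_{t+1}$. Put $E(u)=Tu-\omega e_1$ and $\bar u=\omega(T+\mu I)^{-1}e_1$, with $\omega>0$ chosen so that $\|\bar u\|=R$.

Let $\theta\in(0,1)$ solve

$$(1-\theta)^2/\theta+m^{-2}(1-\theta^m)=\mu.$$

Then $1-\theta^m\le\mu m^2\le\frac12$. Consequently $1-\theta^m\ge m\theta^{m-1}(1-\theta)\ge m(1-\theta)/2$, which gives $1-\theta\le2\mu m$. For $N=\lfloor1/(4\mu m)\rfloor$ we thus have $\theta^N\ge\frac12$.

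The matrix $T+\mu I$ maps $(\theta,\theta^2,\dots,\theta^d)^{\mathrm T}$ to $e_1$ plus a vector supported on the last $m$ coordinates. The norm of that vector tends to zero as $d\to\infty$. Since $\|(T+\mu I)^{-1}\|\le1/\mu$, it follows that $\operatorname{dist}(\bar u,V_N)\to\theta^NR\ge R/2$. So (18) holds for large $d$.

**Theorem 3** *For each $\nu\in(0,1]$ there is $c>0$ with the following property. Let $\varepsilon,\tau>0$, $K\in[0,\infty]$ and $R\ge\tau/c$. There are a dimension $n$ and a half-space $\Omega\subset\mathbb R^n$ containing $x_0=0$ such that every deterministic method needs at least*

$$c\,(R/\tau)^{2b}\quad\text{if }\nu<1,\qquad c\big(R/\tau+\sqrt\kappa\,(R/\tau)^2\big)\quad\text{if }\nu=1$$

*evaluations to find an $\varepsilon$-solution for some monotone $F$ that satisfies Assumption H, has asymmetry at most $K$, and has $\operatorname{dist}(x_0,S)\le R$.*

*Proof:* Take $\varepsilon=\tau=1$. Lemma 5 produces maps with Hölder constant at most some $H_0\ge1$ that depends only on $\nu$. Replacing $F(x)$ by $F(H_0^{-1/\nu}x)$ reduces this constant to $1$, does not increase the asymmetry, and leaves $\Omega$ unchanged. If the construction is run with $R/(2H_0^{1/\nu})$ in place of $R$, the rescaled solution has norm at most $R$. These adjustments affect only $c$, so it suffices to estimate $N$ in the two examples.

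Example 1 gives $N\ge R^{2b}$. This settles the case $\nu<1$, and gives $N\ge R$ for $\nu=1$, which also settles $\kappa=0$.

Now let $\nu=1$ and $\kappa>0$. With $m=\lceil\kappa^{-1/2}\rceil$ we have $\sqrt\kappa\le2/m$. If $\mu m^2>\frac12$, then $\sqrt\kappa R^2=O(R)$, and Example 1 suffices. Otherwise Example 2 gives

$$N=\lfloor1/(4\mu m)\rfloor\ge\lfloor\sqrt\kappa R^2/2304\rfloor.$$

Choosing the example with the larger $N$ completes the proof. □

Theorems 2 and 3 show that, for $K\le L$ and large $LR/\varepsilon$, the dimension-free deterministic complexity of (1) for $L$-Lipschitz maps is

$$\Theta\Big(\frac{LR}{\varepsilon}+\sqrt{\frac KL}\,\frac{L^2R^2}{\varepsilon^2}\Big).$$

For $\nu<1$ the two theorems match when $\kappa\le(\tau/R)^2$. We leave open whether the factor $\kappa^{1-b}$ in (16) is optimal for $\nu<1$ and larger $\kappa$.
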